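# Quantum Key Distribution Beyond the Single-Pass Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satellite pass yields no secret key unless it contains a minimum number of signals. We ask how far this threshold can be lowered when $M$ secret bits may be kept between passes. The setting is decoy-state BB84 with a qubit receiver, tagged multiphoton pulses and a fixed reconciliation cost. We give a hashing rule that is secret against coherent attacks, and an attack on every hashing rule whose output length is set by the click and test data. To leading order in $L=\log_2(1/\varepsilon)$, where $\varepsilon$ is the secrecy parameter, the resulting bounds on the guaranteed key rate coincide if $M\ge L$. Otherwise they differ by at most $L$ bits per pass. Under an explicit condition on the reconciliation cost, they determine the leading-order threshold for every $M$. Without memory, it is at most half of what the mixture-martingale analysis of Mannalath *et al.* can reach, even with their binomial benchmark. At a critical memory proportional to $L$, it drops discontinuously to zero.

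## Introduction

Quantum key distribution (QKD) from a satellite has to work with few detections. The link is open briefly, its loss is large and changes between passes, and a pass that is too short gives no key. The number of signals at which the key first becomes positive is therefore a central figure of merit.

Mannalath, Zapatero, Tamaki and Curty [1] lowered this threshold by up to about 70% for mis-modeled channels, by replacing Kato's inequality [2] with mixture-martingale bounds. They measured the remaining room against the Clopper–Pearson binomial benchmark. Sharp tails for a single adapted count have since been found [3]. A leftover hash lemma in which the estimation failure probability enters linearly [4] is also available, and a joint treatment of the decoy estimates has more than halved the threshold of the standard analysis [5]. Rényi-entropy methods [6–8] treat all counts at once.

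Two questions remain. First, the binomial benchmark limits each concentration inequality, but it does not limit the key. The analyses above show that some pass length suffices, and we know of none that proves a shorter one impossible. Second, passes need not be processed separately. Their raw data can be stored and merged [9], and stream privacy amplification [10] releases bits on the fly while still estimating parameters block by block. Neither approach says how much must be remembered between passes.

This Article answers both questions to leading order in $\log(1/\varepsilon)$, for the model and the class of rules specified below. Alice hashes each pass together with a small register, releases part of the result and keeps part as the new register. The register need not be a secure key: it only has to absorb statistical fluctuations. Conversely, Eve attacks in one burst, long enough to drain the register and short enough to go unnoticed with probability above $\varepsilon$. The two arguments lead to the same single-letter function.

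For a single pass, our achievability result is an elementary instance of the Rényi approach [6–8]. The contributions are the matching attack and the treatment of memory. The register resembles the entropy pool of a random number generator [11]. In the phase-error picture it turns a block code into a convolutional code, and the gain parallels the one Viterbi found for channel coding [12].

## Results

### Setting

Logarithms are in base 2, $h$ is the binary entropy, and $z^+=\max\{z,0\}$.

There are $T$ passes, of $N_1,\dots,N_T$ pulses. For each phase-randomized coherent pulse, Alice chooses an intensity label $\omega\in\{S,D,V\}$ with probability $p_\omega>0$, where $\nu_S>\nu_D>\nu_V=0$. She encodes a uniform bit, in the $X$ basis with probability $p_X\in(0,1)$ and otherwise in $Z$. Bob measures $X$ with probability $q\in(0,1)$ and otherwise $Z$. A click is *sifted* if both bases are $Z$, and is a *test* if both are $X$. After each pass, everything except the sifted bits is published. We make three assumptions.

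- **(A1) Qubit receiver.** Eve sends Bob nothing or one qubit, and controls all loss and noise. This is the usual squashing model [13]. The cross-clicks of the passive receiver in Ref. [1] are not modeled.
- **(A2) Tagging.** Eve is told the photon number $k$ of each pulse, and also its basis and bit if $k\ge2$ [14].
- **(A3) Reconciliation.** As in Ref. [1], the syndrome is one-time-pad encrypted. Its length depends only on public data, and it is charged at $\kappa$ secret bits per pulse. We analyze the secrecy of Alice's output only.

The *outcome* $v$ of a round consists of $\omega$, both bases, whether Bob clicked and, for a test, whether the bits differ. An *honest channel* is memoryless, with an outcome law $\pi$ of full support.

A *rule with memory $M$* keeps an $M$-bit register, initially zero. After pass $t$ it chooses a length $\ell_t$ from the outcomes so far and public randomness. It then maps the register and Alice's sifted bits to a key $K_t\in\{0,1\}^{\ell_t}$ and a new register. This map may be any function selected by public data and public randomness. The sifted bits are then erased, while public data may be stored freely. The case $M=0$ is pass-by-pass processing, as in Ref. [1].

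Eve keeps a quantum memory throughout and sees each $K_t$ as it is produced. The rule is *$\varepsilon$-secret* if she cannot distinguish the real keys from fresh uniform strings of the same lengths with advantage above $\varepsilon$.

### Key-length bounds

We first define the single-letter function. The *tag* $y$ of a pulse is $k$ if $k\le1$, and is $k$ together with Alice's basis otherwise. Let $P(y)$ be its law. Let $x\in\{\varnothing,0,1\}$ denote no click, a click without a phase error, or a click with one.

Given $(y,x)$, the outcome has the following law $W(v|y,x)$. The intensity is drawn from its posterior given $k$, and the bases not contained in $y$ are drawn independently. Bob clicks if $x\ne\varnothing$. A test shows the error bit $x$, except that it shows a fair coin when $k=0$.

A *strategy* is a kernel $Y(x|y)$, and it defines $P_Y(y,x,v)=P(y)Y(x|y)W(v|y,x)$. For a law $Q$ of $(y,x,v)$, set

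$$
D(Q)=\inf_Y D(Q\|P_Y),\qquad H(Q)=Q_0+Q_1[1-h(e_Q)].\tag{1}
$$

Here $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, $Q_k$ is the probability of a sifted round with $k$ photons, and $e_Q$ is the probability of $x=1$ given a sifted single-photon round. We say that $Q$ *explains* $\pi$ if its $v$-marginal is $\pi$ and $D(Q)<\infty$. For $\theta>0$, define

$$
R_\theta=\inf_{Q\text{ explains }\pi}\left[H(Q)+\frac{D(Q)}{\theta}\right].\tag{2}
$$

Informally, $D(Q)$ measures the luck Eve needs for the rounds to have frequencies $Q$, and $H(Q)$ is the entropy she then leaves. As a function of $1/\theta$, the quantity $R_\theta$ is finite, nondecreasing and concave, hence continuous.

Next we construct the rule. For $e\in(0,1)$, let $g_e(y,x,v)$ equal $1$ on sifted rounds with $k=0$. On sifted rounds with $k=1$, let it equal $\log(2e)$ if $x=1$ and $\log(2-2e)$ if $x=0$. Let it vanish elsewhere.

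An *account* is a triple $(\theta,f,e)$, with $\theta\in(0,1]$ and $f$ a real function of the outcome, such that

$$
\sum_yP(y)\max_x\Psi(y,x)\le1,\qquad 
\Psi(y,x):=\sum_vW(v|y,x)\,2^{\theta[f(v)-g_e(y,x,v)]}.\tag{3}
$$

Fix $J$ accounts. Account $j$ has the *reserve* $\Delta_j=\theta_j^{-1}\log(2JT^2/\varepsilon)$. In pass $t$ it earns the *credit* $F_t^j$, the sum of $f_j(v)$ over the rounds of that pass. Starting from $B_0^j=0$, compute the public numbers

$$
A_t^j=B_{t-1}^j+F_t^j,\qquad 
\ell_t=\max_j\lfloor A_t^j-\Delta_j\rfloor^+,\qquad 
B_t^j=\min\{M,(A_t^j-\ell_t)^+\}.\tag{4}
$$

Alice concatenates the register, her sifted bits and $\ell_t$ zeros. She multiplies this string by a uniformly random invertible binary matrix, drawn publicly after the pass. The first $\ell_t$ bits of the result are $K_t$, and the next $M$ are the new register. All accounts share this one register, and using several is a discrete analogue of the mixing in Ref. [1].

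**Proposition 1.** *This rule is $\varepsilon$-secret. For every sequence of outcomes, every account $j$ and all $t_1\le t_2$,*

$$
\sum_{t=t_1}^{t_2}\ell_t\ \ge\ \sum_{t=t_1}^{t_2}\left[F_t^j-(\Delta_j+1-M)^+\right]-M.\tag{5}
$$

The proof is in Supplemental Material I. Once $M\ge\Delta_j+1$, no penalty is paid per pass. Since Eq. (5) holds on every window, moving to a different account after the channel changes costs at most $M$ bits. Supplemental Material II shows that, for each $\theta\le1$, the mean credit per pulse can approach $R_\theta$.

The next result applies to every rule, whatever its hash functions and its security proof.

**Proposition 2.** *Let $Q$ explain the honest law $\pi$, and let $\zeta>0$. There is $c>0$ with the following property. For any $\varepsilon$-secret rule with memory $M$, and any window of consecutive passes containing $N$ pulses, the total output $\ell$ in that window obeys*

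$$
\mathbb P_\pi\!\left[\ell\ge M+N(H(Q)+\zeta)+\log(2N+2)\right]\le 2\varepsilon\,2^{N(D(Q)+\zeta)}+c^{-1}2^{-cN}\tag{6}
$$

*on the honest channel.*

The proof is in Supplemental Material III.

To compare the two results, let $L=\log(1/\varepsilon)\to\infty$ and $M=\lfloor mL\rfloor$, with $m\ge0$ fixed. Assume that $\log T=o(L)$ and, if $m>0$, that $T/L\to\infty$. A rate $r$ is *achievable* on a schedule $(N_t)$ if some $\varepsilon$-secret rules output at least $r\sum_tN_t$ bits on the honest channel, with probability tending to one.

Let $C(n,m)$ be the supremum of the rates achievable on every schedule with all $N_t\ge nL$. It is the rate guaranteed by a minimum pass length of $nL$.

**Proposition 3.** *(i) For $n>0$ and $m\ge0$,*

$$
\sup_{0<\theta\le1}\rho(\theta)\le C(n,m)\le\sup_{\theta>0}\rho(\theta),\qquad 
\rho(\theta):=R_\theta-\frac{(1/\theta-m)^+}{n}.\tag{7}
$$

*The two sides differ by at most $(1-m)^+/n$. For $m=0$, the upper bound already holds on the schedule $N_t=\lceil nL\rceil$, including a single pass.*

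*(ii) If $m>1$, every rate below $R_{1/m}$ is achievable on every schedule, even with one pulse per pass. No rate above $R_{1/m}$ is achievable on a schedule with $\max_tN_t=o(L)$.*

*The achieving rules can be chosen independently of $\pi$ and of the pass lengths.*

The net key rate is positive when the rate exceeds $\kappa$. The threshold pass length, in units of $L$, is therefore $n^*(m)=\inf\{n>0:C(n,m)>\kappa\}$.

**Corollary 1.** *Suppose that $R_1\le\kappa<\sup_\theta R_\theta$, and let $\theta_0=\sup\{\theta:R_\theta>\kappa\}$. Then*

$$
n^*(m)=\inf_{0<\theta<\theta_0}\frac{(1/\theta-m)^+}{R_\theta-\kappa}.\tag{8}
$$

*It is bounded away from zero for $m\le1/\theta_0$, and it vanishes for $m>1/\theta_0$.*

*Moreover, consider a single-pass analysis that outputs at most $s^{\rm lo}[1-h(\min\{w^{\rm up}/s^{\rm lo},1/2\})]$ bits, and nothing if $s^{\rm lo}\le 0$. Suppose that $s^{\rm lo}$ bounds the sifted single-photon count from below and $w^{\rm up}$ bounds its phase errors from above, except with probability $\varepsilon^2$ under every IID attack. Its threshold is at least $2n^*(0)$.*

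Proposition 3 and Corollary 1 are proved in Supplemental Material IV. The last statement covers the analysis of Ref. [1] applied to this receiver, with any of its concentration families or with the binomial benchmark.

For intuition only, suppose that $R_\theta=R_0-c\theta$. A block of $N$ pulses then loses $2\sqrt{cL/N}$ bits per pulse, whereas a register loses $cL/M$. The threshold falls by a factor of four as $m$ rises to $1/\theta_0$, and then jumps to zero.

### Numerical example

We borrow the 40 dB low-Earth-orbit values of Ref. [1]: transmittance $10^{-4}$, dark-count probability $10^{-7}$ per detector, misalignment $0.03$, reconciliation efficiency $1.16$ and $\varepsilon=10^{-10}$. We choose $\nu_S=0.6$, $\nu_D=0.15$, $(p_S,p_D,p_V)=(0.25,0.7,0.05)$ and $p_X=q=0.4$.

Supplemental Material V verifies that there is an account with $\theta=1/8$ and credit

$$
F=8\left(N_D\log1.06+N_S\log0.9835+N_{\rm err}\log0.49\right).\tag{9}
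$$

Here $N_\omega$ counts all clicks of intensity $\omega$, and $N_{\rm err}$ counts test errors. The mean credit is about $3.126\times10^{-6}$ bits per pulse, against $\kappa\approx2.280\times10^{-6}$. The hypothesis of Corollary 1 holds.

For one isolated pass, the reserve is $273.8$ bits. At the expected counts, the net key is then positive for $N=3.3\times10^8$. With the same settings, an approximate evaluation of the formulas of Ref. [1], using the binomial benchmark, still gives no key at $N=5\times10^9$. Neither calculation is optimized over the settings.

For $T=10^4$ passes with the same total $\varepsilon$, the reserve is $486.4$ bits. A register of $488$ bits then delivers the entire credit, less a one-off $488$ bits, however the pulses are divided among the passes.

## Discussion

The minimum pass length has two distinct limits. If passes are processed separately, the attack sets a threshold that no hash function or concentration inequality can lower. Under the hypothesis of Corollary 1, it is attained to leading order without any guess of the channel. If about $L/\theta_0$ bits may be carried over, privacy amplification no longer imposes a minimum pass length. For short passes the best exponent is then $\theta\approx L/M$, so the register size takes the place of the guessed count.

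Several restrictions remain. The matching is asymptotic in $L$, and we have not made the attack numerically sharp at $\varepsilon=10^{-10}$. The converse does not cover two-way processing, added noise, key from $X$ rounds, or lengths that depend on $Z$-basis errors. Finally, the fixed reconciliation cost in (A3) is optimistic for very short passes. Meeting it would require deferring decoding and verification across passes, which needs additional memory and is not analyzed here.

---

## Supplemental Material I: Secrecy of the register rule

We use a virtual protocol in which Alice draws each tag first. For $k=1$ she sends half of $(|00\rangle+|11\rangle)/\sqrt2$. For $k\ge2$ she draws her bit and gives it to Eve with the tag. The intensities, the remaining bases and the vacuum bits are drawn only after Bob has registered his clicks.

In a sifted round Alice holds a qubit. It is $|+\rangle$ if $k=0$, her half of the pair if $k=1$, and the $Z$ eigenstate of her bit if $k\ge2$. Bob measures $X$ in these rounds and does not publish the result. The register consists of qubits, and the hash matrix $G$ acts as $|z\rangle\mapsto|Gz\rangle$. Key qubits are measured in $Z$, and the qubits to be erased are measured in $X$.

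These changes preserve the joint state of the keys and Eve. Indeed, Bob's sifted qubits and the erased qubits are never used again, and Alice's other operations on her retained qubits commute with dephasing in $Z$. The *record* consists of the public data, the tags and these additional $X$ results.

**Lemma S1.** *Fix an account, and consider a pass with $s$ sifted rounds and credit $F$. There is a distribution $\gamma$ on $\{0,1\}^s$, determined by the record, such that the result $u$ of measuring Alice's sifted qubits in $X$ satisfies*

$$
\mathbb E\left[2^{\theta(F-s)}\gamma(u)^{-\theta}\right]\le1\tag{S1}
$$

*for every initial state and attack of Eve.*

*Proof.* Let $\gamma$ be a product over the sifted rounds. For $k=0$ its factor is the point mass on $+$. For $k=1$ it gives probability $1-e$ to agreement with Bob's $X$ result. For $k\ge2$ it is uniform. Writing $x_i$ for the disagreement bit, we have $2^s\gamma(u)=2^{\sum_ig_e(y_i,x_i,v_i)}$.

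The quantity in (S1) does not involve the bits of rounds with mismatched bases. To compute its mean, we may therefore measure all qubits of clicked rounds in $X$ before the remaining bases are drawn. For a click with $k\ge1$, let $x_i$ be the XOR of Bob's result with Alice's result or bit. For a click with $k=0$, let $x_i=0$. Without a click, let $x_i=\varnothing$.

Given all the pairs $(y_i,x_i)$, the outcomes are independent with laws $W(\cdot|y_i,x_i)$. The mean in (S1) is thus

$$
\mathbb E\prod_i\Psi(y_i,x_i)\le\mathbb E\prod_i\max_x\Psi(y_i,x)\le1,
$$

because the tags are IID and Eq. (3) holds. ∎

For a memoryless channel, the same construction shows that $\pi$ is the $v$-marginal of some $P_Y$. An honest law therefore has an explanation with $D=0$.

Part (i) of the next lemma combines Koashi's phase-error argument [15] with Gallager's bound [16], in the spirit of Ref. [17]. Taking the square root separately for each syndrome avoids the usual square-root loss. Part (ii) is what allows the register to be reused.

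**Lemma S2.** *Let $b\ge\ell+M$ qubits, arbitrarily entangled with Eve, have $X$-basis distribution $p$. Let $\gamma$ be a distribution that is positive on the support of $p$. For $\theta\in(0,1]$, put $\Sigma=\sum_up(u)\gamma(u)^{-\theta}$. Apply a uniformly random invertible $G$.*

*(i) The $Z$ result of the first $\ell$ qubits is, on average over $G$, within trace distance $\sqrt2\,2^{-\theta(b-\ell)}\Sigma$ of a uniform string independent of Eve.*

*(ii) Let $u'$ be the $X$ result of the next $M$ qubits, and $\sigma$ that of the last $b-\ell-M$. There are distributions $\gamma'(\cdot|G,\sigma)$ such that*

$$
\mathbb E\left[\gamma'(u'|G,\sigma)^{-\theta}\right]\le1+2^{-\theta(b-\ell-M)}\Sigma .\tag{S2}
$$

*Proof.* The hash sends the $X$ eigenstate labeled $u$ to the one labeled $G^{-\mathsf T}u$. For $\tilde u\ne u$, the vector $G^{-\mathsf T}(u-\tilde u)$ is uniform among nonzero vectors. The two images therefore agree on $r$ given coordinates with probability at most $2^{-r}$.

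(i) Measure the other $b-\ell$ qubits in $X$. Give Eve the result and a purification of what remains. Conditional on the result, the state is $|\psi\rangle=\sum_j\sqrt{a_j}\,|\chi_j\rangle|E_j\rangle$, where the $\chi_j$ are the $X$ eigenstates, the $E_j$ are unit vectors, and $a_1\ge a_2\ge\cdots$.

Let $\tau_E=\sum_ja_j|E_j\rangle\langle E_j|$ be Eve's state. The state $|\chi_1\rangle\langle\chi_1|\otimes\tau_E$ yields an ideal key, and its expectation in $\psi$ is at least $a_1^2$. The conditional trace distance is thus at most $\sqrt{1-a_1^2}\le\sqrt{2(1-a_1)}$.

Put $\beta=1/(1+\theta)$. We claim that

$$
\sqrt{1-a_1}\le\sum_ja_j^\beta\Big(\sum_{i\ne j}a_i^\beta\Big)^\theta .\tag{S3}
$$

Since $\beta\le1$ and $\beta\theta\le1/2$, the term $j=1$ is at least $a_1\sqrt{1-a_1}$. Each other term is at least $a_j^\beta a_1^{\beta\theta}\ge a_j$. The sum is therefore at least $\sqrt{1-a_1}\,(a_1+\sqrt{1-a_1})\ge\sqrt{1-a_1}$, as claimed.

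The right side of (S3) is homogeneous of degree one. Its average over the measurement result is thus $\sum_up(u)^\beta\big(\sum_{\tilde u}p(\tilde u)^\beta\big)^\theta$, where the inner sum runs over those $\tilde u\ne u$ that give the same result as $u$. By Jensen's inequality, the average of this over $G$ is at most $2^{-\theta(b-\ell)}\big(\sum_up(u)^\beta\big)^{1+\theta}$. Finally, Hölder's inequality gives

$$
\sum_up(u)^\beta=\sum_u\left[p(u)\gamma(u)^{-\theta}\right]^\beta\gamma(u)^{1-\beta}\le\Sigma^\beta .
$$

(ii) Let $\gamma'$ be the conditional law of $u'$ given $(G,\sigma)$ when $u$ is drawn from $\gamma$. For each $u$ in the support of $p$,

$$
\frac1{\gamma'(u'|G,\sigma)}\le1+\frac1{\gamma(u)}\sum_{\tilde u\ne u:\ \sigma(\tilde u)=\sigma(u)}\gamma(\tilde u).
$$

The mean of the right side over $G$ is at most $1+2^{-(b-\ell-M)}/\gamma(u)$. Apply Jensen's inequality and $(1+z)^\theta\le1+z^\theta$, and average over $u\sim p$. ∎

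*Proof of Proposition 1.* Fix an account and omit its index. We construct distributions $\gamma_t$ on $\{0,1\}^M$, determined by the record, with the following property. If the register is measured in $X$ after pass $t$, with result $u_t$, then

$$
\mathbb E\left[2^{\theta(B_t-M)}\gamma_t(u_t)^{-\theta}\right]\le t+1.\tag{S4}
$$

For $t=0$, the uniform distribution works. Suppose that (S4) holds for $t-1$.

The hash in pass $t$ acts on $b=M+s+\ell_t$ qubits. For these, take the product of $\gamma_{t-1}$, the distribution of Lemma S1 and the uniform distribution on the padding. Let $\Sigma$ be the corresponding quantity of Lemma S2, conditional on the record just before hashing.

The register is idle during the pass, so its $X$ measurement may be moved to the beginning. Condition on that result and on the earlier record. This only changes Eve's initial state, so Lemma S1 applies. Together with (S4), it gives

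$$
\mathbb E\left[2^{\theta(A_t-b)}\Sigma\right]\le t.\tag{S5}
$$

If $B_t=0$, take $\gamma_t$ uniform, so that the quantity averaged in (S4) equals $1$. Otherwise $B_t=\min\{M,A_t-\ell_t\}$, and we take $\gamma_t$ from Lemma S2(ii). Releasing the key does not change the joint law of the $X$ results of the other qubits. In both cases, the conditional mean of the quantity in (S4) is at most $1+2^{\theta(A_t-b)}\Sigma$. Equation (S5) completes the induction.

Whenever $\ell_t>0$, some account satisfies $\ell_t\le A_t^j-\Delta_j$. Apply Lemma S2(i) with that account, bound the result by the sum over all accounts, and use (S5). Given Eve's system, including the earlier keys, $K_t$ is then within trace distance

$$
\sqrt2\,t\sum_j2^{-\theta_j\Delta_j}=\frac{t\,\varepsilon}{\sqrt2\,T^2}\tag{S6}
$$

of an ideal key.

Let experiment $t$ release the first $t$ keys and replace the rest by uniform strings. Experiments $t$ and $t-1$ differ only in $K_t$, and in both of them nothing that Eve sees afterwards uses the register. She thus distinguishes them with advantage at most (S6). Summing over $t\le T$ gives at most $\varepsilon$.

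For Eq. (5), note that $A_t-\ell_t<\Delta+1$ for every account. Hence $B_t\ge B_{t-1}+F_t-\ell_t-(\Delta+1-M)^+$. Sum over the window and use $0\le B_t\le M$. ∎

## Supplemental Material II: Optimal accounts

We begin with three facts. The function $D(Q)$ is convex, because the divergence is jointly convex and $P_Y$ is linear in $Y$. The function $H(Q)=\sup_e\mathbb E_Qg_e$ is also convex. Finally, every law of outcomes has a *vacuum explanation*, with $k=0$ and $x\in\{\varnothing,0\}$. Its cost $D$ is bounded by a constant of the protocol, as one sees by taking $Y(\varnothing|0)=Y(0|0)=1/2$.

**Lemma S3.** *Let $\pi$ have full support, $\theta\in(0,1]$ and $\zeta>0$. There is an account $(\theta,f,e)$ with $\mathbb E_\pi f\ge R_\theta-\zeta$.*

*Proof.* Choose $\delta>0$ with $-\log(1-2\delta)\le\zeta$. Taking $e=\delta+(1-2\delta)e_Q$ shows that $\max_{e\in[\delta,1-\delta]}\mathbb E_Qg_e\ge H(Q)-\zeta$.

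Fan's minimax theorem [18] exchanges maximum and infimum for a real function that is continuous and concave on a compact convex set in its first variable, and convex on a convex set in its second. Apply it to $\mathbb E_Qg_e+D(Q)/\theta$. We obtain one $e$ for which

$$
\varphi(\pi'):=\inf_{Q\text{ explains }\pi'}\left[\mathbb E_Qg_e+D(Q)/\theta\right]
$$

satisfies $\varphi(\pi)\ge R_\theta-\zeta$.

The function $\varphi$ is finite and convex on the simplex of outcome laws, so it has a supporting hyperplane at the interior point $\pi$. That is, some $f$ satisfies $\mathbb E_{\pi'}f\le\varphi(\pi')$ for all $\pi'$, with equality at $\pi$.

To check Eq. (3), let $Y$ choose a maximizer of $\Psi(y,\cdot)$. The left side of Eq. (3) is then $\mathcal Z=\mathbb E_{P_Y}2^{\theta(f-g_e)}$. Put $Q=P_Y2^{\theta(f-g_e)}/\mathcal Z$. We have

$$
\mathbb E_Qf\le\mathbb E_Qg_e+\frac{D(Q\|P_Y)}\theta=\mathbb E_Qf-\frac{\log\mathcal Z}\theta ,
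$$

so $\mathcal Z\le1$. ∎

## Supplemental Material III: The burst attack

Fix a window of $N$ pulses, and let the channel be honest outside it. Within the window, let $s_0$ and $s_1$ count the sifted rounds with $k=0$ and $k=1$. Let $w$ count those of the latter with $x=1$. Put $\widehat H=s_0+s_1[1-h(w/s_1)]$, where the second term is zero if $s_1=0$.

**Lemma S4.** *Let $Y$ be a strategy, and draw the triples $(y_i,x_i,v_i)$ in the window independently from $P_Y$. For any $\varepsilon$-secret rule with memory $M$, the output length $\ell$ in the window satisfies*

$$
\mathbb P_Y\left[\ell\ge M+\widehat H+\log(2N+2)\right]\le2\varepsilon .\tag{S7}
$$

*Proof.* Eve blocks a pulse with probability $Y(\varnothing|y)$. Otherwise she acts as follows.

- For $k=0$, she sends a maximally mixed qubit.
- For $k\ge2$, she draws $x\in\{0,1\}$ according to $Y$ and sends Alice's polarization state with the phase flip $Z^x$ applied.
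- For $k=1$, she applies $|\psi\rangle\mapsto\sqrt{1-e}\,|\psi\rangle|0\rangle+\sqrt e\,Z|\psi\rangle|1\rangle$ and keeps the ancilla. Here $e=Y(1|1)/[1-Y(\varnothing|1)]$.

In a sifted single-photon round with bit $z_i$, her ancilla is $\sqrt{1-e}\,|0\rangle+(-1)^{z_i}\sqrt e\,|1\rangle$. At the end of the window she measures only the total Hamming weight $w$ of these $s_1$ ancillas. It is binomial with parameters $(s_1,e)$ and independent of the bits. The tags, the outcomes and $w$ therefore have the joint law stated in the lemma.

Condition on the public data and randomness, the tags, the multiphoton bits and $w$. The remaining sifted bits $z\in\{0,1\}^{s_0+s_1}$ are uniform. Eve holds

$$
|\phi_z\rangle=\binom{s_1}{w}^{-1/2}\sum_{|u|=w}(-1)^{u\cdot z^{(1)}}|u\rangle ,
$$

where $z^{(1)}$ is the single-photon part of $z$. Averaged over $z$, this state is maximally mixed on a space of dimension $\binom{s_1}{w}$.

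The concatenated key $K$ of the window is a function of $z$ and of the register at the start of the window. Let $\Pi_K$ project onto the span of all $\phi_z$ such that $z$ and some register value produce $K$. Then $\sum_K\operatorname{rank}\Pi_K\le2^{M+s_0+s_1}$.

On receiving $K$, Eve tests $\Pi_K$. The real key always passes. An ideal key passes with probability at most

$$
2^{M+s_0+s_1-\ell}\Big/\binom{s_1}{w}\le(N+1)\,2^{M+\widehat H-\ell},
$$

because $\binom{s_1}{w}\ge2^{s_1h(w/s_1)}/(s_1+1)$. Her conditional advantage is never negative, and it is at least $1/2$ on the event in (S7). ∎

*Proof of Proposition 2.* We first reduce to finite support. Write $Q=(1-\delta)Q'+\delta Q''$, where $Q'$ is $Q$ conditioned on $k\le k_{\max}$. Replace $Q''$ by the vacuum explanation of its $v$-marginal. The result explains $\pi$ and has finite support.

By convexity, its $H$ is at most $H(Q)+\delta$, and its $D$ is at most $(1-\delta)D(Q')+O(\delta)$. As $k_{\max}\to\infty$, we have $\delta\to0$, and $D(Q'\|P_Y)\to D(Q\|P_Y)$ whenever the latter is finite. After adjusting $\zeta$, we may thus assume that $Q$ has finite support.

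Choose $Y$ with $D(Q\|P_Y)\le D(Q)+\zeta/2$. Let $\mathcal T$ be the set of length-$N$ sequences on which

$$
\widehat H\le N(H(Q)+\zeta)\qquad\text{and}\qquad Q^{\otimes N}\le2^{N(D(Q)+\zeta)}P_Y^{\otimes N}.
$$

Note that $\widehat H/N$ is the continuous function $H$ evaluated at the empirical law. Hoeffding's inequality for the finitely many frequencies therefore gives $Q^{\otimes N}(\mathcal T^c)\le c^{-1}2^{-cN}$ for some $c>0$.

Let $\mathcal E$ be the event in Eq. (6). It depends on the outcomes in the window, the earlier outcomes and the public randomness. The last two are independent of the window and have the same law in all the experiments considered. Since $Q$ has $v$-marginal $\pi$,

$$
\mathbb P_\pi[\mathcal E]=\mathbb P_Q[\mathcal E]\le c^{-1}2^{-cN}+2^{N(D(Q)+\zeta)}\,\mathbb P_Y[\mathcal E\cap\mathcal T].
$$

The event $\mathcal E\cap\mathcal T$ implies the one in (S7), which proves Eq. (6). ∎

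The attack needs (A2) only when $Y$ depends on the basis of a multiphoton pulse. Otherwise Eve can implement it by measuring the photon number and keeping one photon. Proposition 2 therefore holds without (A2) if the infimum in Eq. (1) is restricted to basis-independent strategies.

## Supplemental Material IV: Rates and thresholds

*Proof of Proposition 3.* We start with achievability. The accounts form a subset of a finite-dimensional space, so they contain a dense sequence. Use its first $J=\lceil L\rceil$ members. Each fixed member is eventually included, and its reserve is $(1+o(1))L/\theta$.

By Eq. (5) and the law of large numbers, the output per pulse is at least

$$
\mathbb E_\pi f-\frac{(1/\theta-m)^+}{n}-o(1)
$$

with probability tending to one. Here we used $\sum_tN_t\ge TnL$ and $M/\sum_tN_t\to0$. Lemma S3 and density give the lower bound in Eq. (7).

If $m>1$ and $\theta>1/m$, then $\Delta+1\le M$ for large $L$. The penalty per pass in Eq. (5) then vanishes on every schedule. Letting $\theta\downarrow1/m$ proves the first claim of (ii).

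For the converse, let $Q$ explain $\pi$, and take $n'>0$ with $n'D(Q)<1$. For small $\zeta$ and a window of $(n'+o(1))L$ pulses, the right side of Eq. (6) is exponentially small in $L$. Since $\log T=o(L)$, a union bound covers any $T$ such windows. On a schedule that splits into such windows, no rate above $H(Q)+m/n'$ is achievable.

If $\max_tN_t=o(L)$, the schedule splits in this way for every $n'$, up to a remainder. Cover the remainder by one overlapping window, which adds $O(L)=o(\sum_tN_t)$ bits. Letting $n'\uparrow1/D(Q)$ and minimizing over $Q$ gives the bound $R_{1/m}$, which completes (ii).

For (i), use the schedules $N_t=\lceil n'L\rceil$ with $n'\ge n$. When $m=0$, the choice $n'=n$ suffices. We obtain

$$
C(n,m)\le\inf_{Q:\,D(Q)<1/n}\left[H(Q)+mD(Q)\right]
=\sup_{\tau\ge m}\left\{\inf_Q\left[H(Q)+\tau D(Q)\right]-\frac{\tau-m}{n}\right\},\tag{S8}
$$

where $Q$ ranges over the explanations of $\pi$.

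The equality is Lagrange duality [19]: for a convex objective bounded below and a convex constraint with a strictly feasible point, the constrained infimum equals the supremum of the dual function. The honest explanation, with $D=0$, is such a point. Mixing with it also shows that the strict and weak constraints give the same infimum.

Setting $\theta=1/\tau$, with $\tau=0$ read as a limit, gives the upper bound in Eq. (7). Finally, for $\theta>1$ we have $\rho(\theta)\le R_1=\rho(1)+(1-m)^+/n$. ∎

*Proof of Corollary 1.* By monotonicity and continuity, $\{\theta:R_\theta>\kappa\}=(0,\theta_0)$, with $\theta_0\le1$ and $R_{\theta_0}=\kappa$. Any $\theta$ with $\rho(\theta)>\kappa$ lies in this interval. By Eq. (7), $C(n,m)>\kappa$ thus holds exactly when $\rho(\theta)>\kappa$ for some $\theta<\theta_0$. Solving for $n$ gives Eq. (8).

If $m>1/\theta_0$, the choice $\theta=1/m$ gives zero. Suppose instead that $m\le1/\theta_0$. Concavity in $1/\theta$ provides a finite $\lambda>0$ with $R_\theta-\kappa\le\lambda(1/\theta-1/\theta_0)$ for all $\theta<\theta_0$. Hence $n^*(m)\ge1/\lambda$.

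For the last statement, the output is at most $\widehat H$ whenever $s^{\rm lo}\le s_1$ and $w\le w^{\rm up}$. Equation (S7) therefore holds with $M=0$ and with $\varepsilon^2$ on its right side. The change of measure and (S8) then apply with $2L$ in place of $L$, that is, with $n/2$ in place of $n$. A positive net rate requires $n/2\ge n^*(0)$. ∎

## Supplemental Material V: Details of the example

**The account.** Take $e=0.15$ and set $f=0$ on rounds without a click. On a click, let $2^{f/8}$ equal $a_\omega$, where $(a_S,a_D,a_V)=(0.9835,1.06,1)$, multiplied by $0.49$ for a test error.

Let $\bar a_k$ be the mean of $a_\omega$ given $k$. The posterior probability of $D$ is $0.52331$ for $k=1$ and $0.21535$ for $k=2$, and it decreases thereafter. Hence $\bar a_0\le1.06$, $\bar a_1<1.02354$, and $\bar a_k<0.99998$ for $k\ge2$.

We have $\Psi(y,\varnothing)=1$, and $\Psi(y,x)\le\bar a_k<1$ for multiphoton clicks. For $k\le1$, a click is mismatched, a test or sifted with probabilities $0.48$, $0.16$ and $0.36$. Thus

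$$
\begin{aligned}
\Psi(0,0)=\Psi(0,1)&=\bar a_0\,[0.48+0.16\cdot0.745+0.36\cdot2^{-1/8}]<0.986,\\
\Psi(1,0)&=\bar a_1\,[0.48+0.16+0.36\cdot1.7^{-1/8}]<0.9769\,\bar a_1<1,\\
\Psi(1,1)&=\bar a_1\,[0.48+0.16\cdot0.49+0.36\cdot0.3^{-1/8}]<0.9769\,\bar a_1<1 .
\end{aligned}
$$

This proves Eq. (3).

**The honest channel.** Each photon arrives with probability $10^{-4}$. If one arrives and the bases match, the bit is wrong with probability $0.03$. If none arrives, a dark count gives a random bit with probability $2\times10^{-7}$.

Per pulse, the means of $N_S$, $N_D$ and $N_{\rm err}$ are $1.505\times10^{-5}$, $1.064\times10^{-5}$ and $1.384\times10^{-7}$. The sifting probability is $9.252\times10^{-6}$ and the bit-error rate is $0.03366$. These values give the mean credit and the cost $\kappa$ quoted in the Article.

**The hypothesis of Corollary 1.** The Gibbs variational inequality and Eq. (3) give $\theta\,\mathbb E_Q(f-g_e)\le D(Q)$ for every $Q$. Hence $R_{1/8}\ge\mathbb E_\pi f>\kappa$.

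To bound $R_1$, start from the honest law and redraw $x$ on the single-photon clicks that are not tests. Let $x=1$ with probability $1/3$ on sifted clicks and $1/5$ on mismatched ones. Compare this explanation with the honest strategy modified to have single-photon error rate $1/5$. Then

$$
R_1\le0.36\,c_0+c_1\left\{0.36\left[1-h(\tfrac13)+D(\tfrac13\|\tfrac15)\right]+0.16\,D(e_1\|\tfrac15)\right\}<1.52\times10^{-6}<\kappa .
$$

Here $c_0\approx1.58\times10^{-7}$ and $c_1\approx1.730\times10^{-5}$ are the probabilities of a click with $k=0$ and $k=1$, and $e_1\approx0.0309$ is the honest single-photon error rate.

**The comparison.** We evaluated the formulas of Ref. [1] at $N=5\times10^9$, without the cross-click terms, using Poisson and corrected normal approximations to the binomial quantiles at failure probability $10^{-20}/144$. They give $s^{\rm lo}\approx2.09\times10^4$ and $w^{\rm up}\approx2.7\times10^3$. The hashed length is then about $9.3\times10^3$ bits, below the $1.14\times10^4$ bits spent on reconciliation. No proposition depends on this approximate comparison.
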